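\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{Admitting Worst-Case Services Without Hindsight:\\ The Exact Capacity Needed by a Deterministic Scheduler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server that guarantees worst-case services, in the sense of Xu and Andersland, can admit a new flow only if its past scheduling decisions have left enough room. Max-slack schedules leave the most room in the next slot. We ask what happens in the long run. If some sequence of schedules, chosen in hindsight, lets a server of capacity $c$ admit every request, what capacity does a causal scheduler need to do the same? We assume that requests come from new flows and that admitted services are not upgraded. First, we show that work-conserving max-slack scheduling needs an unbounded multiple of $c$. When requests are made in at most $m$ slots, the exact multiple is the root of $s^m=(s+1)^{m-1}$, which grows as $m/\ln m$. Second, we construct a causal policy for which $4c$ suffices, whatever the services and however many the requests. Third, we show that no deterministic causal policy can do with less. More generally, if the hindsight schedules keep the system schedulable with capacity $r\le c$, then a deterministic causal policy of capacity $C$ that always admits every request exists if and only if $\sqrt C\ge\sqrt c+\sqrt r$.
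\end{abstract}

\section{Introduction}\label{S:intro}

A slot-timed server that is shared by flows of unit-sized tasks makes two kinds of decisions: which tasks to serve, and which flows to admit. In \cite{XA21,XA26}, Xu and Andersland placed both in one framework. A flow's guarantee is a worst-case service, which assigns to each pattern of arrivals the least acceptable pattern of departures. These services are updated from slot to slot, and a single condition on their spectra tells both which schedules are feasible and which requests can be admitted.

All feasible schedules honor the guarantees already given, but they differ in the room they leave for new ones. In \cite{XA21}, it was shown that, for a given total service, a max-slack schedule leaves the most room in the next slot. Requests, however, may come much later. We therefore ask two questions that, to our knowledge, have not been raised. Does maximizing slack in every slot maximize it in the long run? If it does not, what can a causal scheduler achieve?

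\subsection{Short-Run and Long-Run Slack}

For deadline-rigid services, which include service curves, the first answer is yes. Each task then has a static deadline, max-slack scheduling is earliest-deadline-first (EDF) scheduling, and the classical optimality of EDF applies \cite{Dertouzos,Georgiadis}. For general worst-case services, later arrivals may relax a task's deadline or remove it altogether. Service given to such a task may turn out to have been better spent elsewhere.

We measure this loss in capacity, following the method of resource augmentation \cite{Sleator,Kalyanasundaram,Phillips}. Suppose that all requests could have been admitted by a server of capacity $c$, had the right feasible schedules been selected. If requests are made in at most $m$ slots, we show that the work-conserving max-slack policy of capacity $sc\ge c$ is sure to admit them if and only if $s^m\ge(s+1)^{m-1}$. The threshold is the golden ratio when $m=2$, and it is unbounded in $m$. The single-task services of \cite{XA21} are enough to force it.

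\subsection{The Capacity That Replaces Hindsight}

Our main result is that a different policy confines the loss to a factor of $4$, and that this factor is the best possible for deterministic causal policies. It does not depend on the services, the number of flows, or the length of the deadlines. If the hindsight schedules serve up to $c$ tasks per slot while keeping the system schedulable with capacity $r\le c$, the exact threshold is
\[
C\ge(\sqrt c+\sqrt r)^2.
\]
This holds for all positive integers $r\le c$, with no rounding loss.

The policy commits to a batch of tasks only when it can infer that the hindsight schedules have served a fixed share of that batch. The idea of such an inference comes from paging, where an algorithm with a larger cache learns from a full cache that its adversary must have paid \cite{Sleator}, and may respond by flushing it \cite{Karlin}. Paging bounds concern total cost, whereas we must meet deadlines on all time scales at once. The new ingredient is to restrict each batch to the tasks that predate a suitable busy period. This makes one sequence of batches serve the accounting for every deadline simultaneously.

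In Section~\ref{S:model}, we describe the model and state the main theorem. In Section~\ref{S:slack}, we analyze max-slack scheduling. In Section~\ref{S:policy}, we construct the new policy, and in Section~\ref{S:lower}, we prove the matching lower bound. Section~\ref{S:remarks} discusses extensions and limitations.

\section{The Service Model}\label{S:model}

In this section, we recall what we need from \cite{XA21}, restate schedulability as a count of tasks, and define admission in hindsight. Because we compare different schedules over long periods, we index slots absolutely, by $t=0,1,2,\ldots$.

\subsection{Runs and Schedulability}

In each slot, new flows first request their services. Tasks then arrive, and finally the server serves queued tasks up to its capacity, first come, first served within each flow. For a flow that makes its request in slot $t_0$, let $q_{t_0}=0$, and for $j>t_0$, let $q_j$ count its tasks that arrive before slot $j$. Any initial backlog is regarded as arriving in slot $t_0$. Let $d_j$ count its tasks that are served before slot $j$.

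A \textbf{\textit{worst-case service}} is a map $\bs\psi$ that takes each possible $\bs q=[q_j]_{j\ge t_0}$ to a non-decreasing, non-negative integer vector $\bs\psi(\bs q)\le\bs q$. It requires that $\bs d\ge\bs\psi(\bs q)$. A \textbf{\textit{run}} specifies a collection of flows, finitely many per slot, with their request slots, services, and arrivals. A service is not renegotiated after it is requested. We always evaluate a run as if all of its requests are accepted, and ask whether the system stays schedulable.

At the start of slot $t\ge t_0$, let
\begin{equation}\label{E:U}
U_t(j):=\max_{\bs q'}\psi_j(\bs q'),
\end{equation}
where $\bs q'$ ranges over the vectors consistent with the initial backlog and the arrivals before slot $t$. Iterating the update rule of \cite[Sec.~III]{XA21} subtracts $d_t$ from the service and truncates at zero. So the flow's current spectral value over $[i,j)$ is
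\begin{equation}\label{E:spectrum}
\lambda_{ij}=\begin{cases}
(U_t(j)-d_t)^+ & \text{if } i=t,\\
\max_{\bs q'}(\psi_j(\bs q')-q'_i)^+ & \text{if } i>t.
\end{cases}
\end{equation}
We call the system \textbf{\textit{$c$-schedulable}} in slot $t$ if
\begin{equation}\label{E:sched}
\sum_\omega\lambda^\omega_{ij}\le c(j-i)\qquad\forall\, t\le i\le j,
\end{equation}
where the sum is over the flows whose request slots are at most $t$. The case $i=j=t$ says that no service is overdue. According to the schedulability theorem of \cite[Sec.~IV]{XA21}, (\ref{E:sched}) is necessary for a server of capacity $c$ to guarantee these services. Conversely, if it holds and no more flows are added, such a server can maintain it forever, whatever the arrivals.

\subsection{Due Times and Loads}

Define the \textbf{\textit{due time}} of a flow's $h$th task, at the start of slot $t$, to be
\[
D_t:=\min\{j\mid U_t(j)\ge h\},
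\]
with $\min\emptyset=\infty$. We use this definition whether or not the task has arrived, or ever will. Within a flow, due times are non-decreasing in $h$. Since the range of $\bs q'$ in (\ref{E:U}) shrinks as $t$ grows, we also have
\begin{equation}\label{E:monotone}
D_t\le D_{t+1}.
\end{equation}
Due times depend on the run but not on the schedules. Once the arrivals of slot $t$ are seen, the scheduler knows $D_{t+1}$, which we call the task's \textbf{\textit{current due time}} during slot $t$. For a queued task, $D_{t+1}-1$ is the worst-case deadline of \cite[Sec.~VI]{XA21}.

For each \textbf{\textit{horizon}} $j\ge t$, let the \textbf{\textit{load}}, $L_t(j)$, be the number of tasks, arrived or not, that are unserved at the start of slot $t$ and have $D_t\le j$. Then the case $i=t$ of (\ref{E:sched}) reads
\begin{equation}\label{E:load}
L_t(j)\le c(j-t)\qquad\forall\, j\ge t.
\end{equation}
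By (\ref{E:spectrum}), the cases $i>t$ do not depend on the schedules at all.

\subsubsection*{\textup{[}Cancellable Tasks\textup{]}}
A single-task service with delay bound $\bar\theta$ requires that, if exactly one task ever arrives, it be served within $\bar\theta$ slots of its arrival slot. Otherwise it requires nothing \cite[Sec.~III]{XA21}. Our lower bounds use only these services.

To \textbf{\textit{issue}} a task due at $j$ in slot $t<j$, we let a new flow request a single-task service with $\bar\theta=j-t-1$, and let its task arrive in that slot. To \textbf{\textit{cancel}} it in slot $t'$, we let a second task arrive in slot $t'$. The first task's due time is $j$ until $D_{t'+1}$, which is infinite. The flow's other tasks always have infinite due times.

In runs of this kind, (\ref{E:load}) implies all of (\ref{E:sched}). Indeed, flows issued before slot $t$ have $\lambda_{ij}=0$ for $i>t$, because $\psi_j(\bs q')\le1\le q'_i$. For flows issued in slot $t$, $\lambda_{ij}$ is $1$ if $j-i>\bar\theta$ and $0$ otherwise, so it depends only on $j-i$.

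\subsection{Admission in Hindsight}

\begin{definition}\label{D:admissible}
{\it Let $r\le c$ be positive integers. A run is \textbf{$(c,r)$-admissible} if some sequence of schedules, each serving at most $c$ tasks, keeps the system $r$-schedulable in every slot. Such a sequence, which may depend on the entire run, is a \textbf{witness}. A policy of integer capacity $C$ \textbf{admits} a run if it keeps the system $C$-schedulable in every slot. The policy is \textbf{causal} if its schedule in each slot depends only on the requests and arrivals up to and including that slot.}
\end{definition}

The basic case is $r=c$. A run is $(c,c)$-admissible exactly when some selection of feasible schedules lets a server of capacity $c$ accept every request. When $r<c$, the witness also keeps some room to spare. In either case, the witness must pass the schedulability test in every slot. It cannot let a task become overdue on the ground that its deadline will later be relaxed.

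\begin{theorem}\label{T:main}
{\it Let $r\le c$ and $C$ be positive integers. There exists a deterministic causal policy of capacity $C$ that admits every $(c,r)$-admissible run if and only if
\begin{equation}\label{E:main}
\sqrt C\ge\sqrt c+\sqrt r.
\end{equation}
The condition remains necessary when all services are single-task services.}
\end{theorem}

When $r=c$, the condition is $C\ge4c$. When $r$ is small relative to $c$, the extra capacity needed is about $2\sqrt{cr}$. We prove sufficiency in Section~\ref{S:policy} and necessity in Section~\ref{S:lower}. Notice that, on an admissible run, the witness already establishes the cases $i>t$ of (\ref{E:sched}). So a policy of capacity $C\ge r$ admits the run as soon as it ensures that $L_t(j)\le C(j-t)$ for all $t\le j$.

\section{Max-Slack Schedules in the Long Run}\label{S:slack}

In \cite[Sec.~VI]{XA21}, max-slack schedules were shown to be those that serve queued tasks in non-decreasing order of their worst-case deadlines. The \textbf{\textit{max-slack policy}} serves as many tasks as it can in this order, breaking ties by any rule. In this section, we find exactly how much capacity it needs.

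\subsection{Static and Dynamic Due Times}

If all services are deadline-rigid, a task's current due time does not change after it arrives \cite[Sec.~VI]{XA21}. Fix $j$, let $a_t$ count the arrivals in slot $t$ that are due by $j$, and let $n_t$ count the tasks due by $j$ that are left queued before slot $t$. With capacity $c$, the max-slack policy gives $n_{t+1}=(n_t+a_t-c)^+$, and any other schedules give $n_{t+1}\ge(n_t+a_t-c)^+$. Tasks that have not arrived contribute equally to all loads. So the policy minimizes every $L_t(j)$, and needs no extra capacity. This is the usual argument for EDF, and it fails when due times change.

\begin{example}\label{Ex:small}
{\it Let $c=1$. In slot $0$, issue task $A$, due at $3$, and tasks $B_1$ and $B_2$, due at $4$. Cancel $A$ in slot $1$. The max-slack policy serves $A$ and then $B_1$. Serving $B_1$ and then $B_2$ is also feasible, and leaves no load in slot $2$. If two more tasks due at $4$ are issued in slot $2$, the second choice can admit both, but the max-slack policy cannot.}
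\end{example}

\subsection{The Capacity Needed}

Each new round of requests can repeat the diversion in Example~\ref{Ex:small}. The next theorem measures the cumulative effect.

\begin{theorem}\label{T:slack}
{\it Let $C\ge c$, $s=C/c$, and $m\ge1$. The max-slack policy of capacity $C$ admits every $(c,c)$-admissible run whose requests are made in at most $m$ slots if and only if
\begin{equation}\label{E:slack}
(1+1/s)^{m-1}\le s.
\end{equation}
The condition remains necessary when all services are single-task services.}
\end{theorem}

At the threshold, $(m-1)\ln(1+1/s)=\ln s$, so $s\sim m/\ln m$. Thus no finite capacity makes the max-slack policy admit all $(c,c)$-admissible runs. The threshold already exceeds $4$ when $m=8$.

\begin{IEEEproof}[Proof of Theorem~\ref{T:slack}]
Suppose first that (\ref{E:slack}) holds. Fix a witness and a horizon $j$. Let $L_t(j)$ be the policy's load, and let $X_t$ count the tasks with $D_t\le j$ that the witness has served before slot $t$ and the policy has not. Then
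\begin{equation}\label{E:LX}
L_t(j)\le X_t+c(j-t)\qquad\forall\,t\le j.
\end{equation}
Call a slot saturated if the policy serves $C$ tasks whose current due times are at most $j$. After an unsaturated slot, no such task is queued, so $X$ is $0$. Across a saturated slot, by (\ref{E:monotone}), $X$ grows by at most $c$, and the load of the flows already present falls by at least $C$.

Given $t\le j$, let $t_0\le t$ be least such that all slots in $[t_0,t)$ are saturated. Then $X_{t_0}=0$. If $t_0=t$, (\ref{E:LX}) gives $L_t(j)\le C(j-t)$. Otherwise, some request was made no later than $t_0$, so the request slots in $(t_0,t]$ are $t_1<\cdots<t_k$ with $k\le m-1$. Let $g_i=(1+1/s)^i$, which is at most $s$ for $i\le k$. We claim that
\begin{equation}\label{E:g}
X_{t_i}+c(j-t_i)\le g_i\,c(j-t_i)\qquad\forall\,0\le i\le k.
\end{equation}
This is clear for $i=0$. Assume it for some $i<k$, and let $\tau=j-t_i$, $\Delta=t_{i+1}-t_i$, and $z=(s+1)\Delta-\tau$. The tasks counted by $X_{t_{i+1}}$ belong to flows already present in slot $t_i$, so
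\[
X_{t_{i+1}}\le\min\{X_{t_i}+c\Delta,\ X_{t_i}+c\tau-C\Delta\}.
\]
Since $g_i\le s$, it follows that
\[
X_{t_{i+1}}+c(\tau-\Delta)\le c(g_i\tau-z^+)\le c(g_i\tau-g_iz/s)=g_{i+1}\,c(\tau-\Delta),
\]
which proves (\ref{E:g}). By (\ref{E:LX}), $L_{t_k}(j)\le C(j-t_k)$, and hence $L_t(j)\le L_{t_k}(j)-C(t-t_k)\le C(j-t)$.

Suppose next that (\ref{E:slack}) fails. Take $j$ large, let $t_0=0$, and for $0\le i\le m-2$, let
\[
\Delta_i=\left\lfloor\frac{c(j-1-t_i)-C}{C+c}\right\rfloor,\qquad t_{i+1}=t_i+\Delta_i.
\]
Then $j-t_i=j(1+1/s)^{-i}+O(1)$ as $j\to\infty$. In slot $t_i$, for $i\le m-2$, issue $C\Delta_i$ tasks due at $j-1$ and $c\Delta_i$ tasks due at $j$. Cancel each task due at $j-1$ in the slot after the policy serves it. Throughout $[t_i,t_{i+1})$, the policy serves only tasks due at $j-1$.

Let the witness serve only those due at $j$. At the start of any slot $t\in[t_i,t_{i+1})$, its unserved tasks with finite due times number at most
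\[
(C+c)(t_{i+1}-t)+C\le c(j-1-t).
\]
The last term on the left accounts for the tasks about to be cancelled. In slot $t_{m-1}$, issue $c(j-1-t_{m-1})-C$ more tasks due at $j$. The witness still satisfies (\ref{E:load}), and can be continued forever by the schedulability theorem. But the policy's load at horizon $j$ is now $c(j-1)-C$. For large $j$, this exceeds $C(j-t_{m-1})=cjs(1+1/s)^{-(m-1)}+O(1)$.
\end{IEEEproof}

\subsection{Relation to Mixed-Criticality Scheduling}

The equation $s^m=(s+1)^{m-1}$ has appeared before. In \cite{BaruahCATA,BaruahTC}, its root was shown to be the speedup factor of own-criticality-based priority scheduling with $m$ criticality levels. There, too, service can be spent on jobs that are later excused. The settings differ, however. In that work, the jobs are given in advance, their execution times are uncertain, and the benchmark needs only to satisfy the scenario that occurs. Here, $m$ counts rounds of requests, and a single witness must stay schedulable throughout the run. The next section exploits this last requirement.

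\section{The Marking Policy}\label{S:policy}

Suppose that a policy holds many more tasks due by $j$ than the witness is allowed to hold. Then the witness must have served a good share of them, and it is reasonable for the policy to serve them too. But the excess may include a fresh burst that the witness has not touched and that will soon be cancelled. To attain (\ref{E:main}), we leave such bursts out.

In this section, we define a policy that does so, and prove that (\ref{E:main}) is sufficient. Throughout, we assume (\ref{E:main}) and let
\begin{equation}\label{E:kappa}
\kappa:=\frac{\sqrt r}{\sqrt c+\sqrt r}\le\frac12,\qquad\text{so that}\qquad \frac rC\le\kappa^2\quad\text{and}\quad\frac cC\le(1-\kappa)^2.
\end{equation}

\subsection{Definition}

The policy builds the schedule of slot $t$, after seeing that slot's arrivals, in $C$ \textbf{\textit{steps}}, numbered $Ct,\ldots,Ct+C-1$. Each step serves at most one task. The arrivals of slot $t$ are regarded as arriving at the start of step $Ct$. Let $Q_v(j)$ be the set of tasks queued at the start of step $v$ whose current due times are at most $j$, and let $Q_{-1}(j)=\emptyset$.

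The policy may give a queued task a \textbf{\textit{mark}}, which is a copy of its current due time and never changes afterwards. We use the following terms.
\begin{itemize}
\item A step is \textbf{\textit{$j$-busy}} if it serves a task whose mark is at most $j$. We let $u_v(j)$ be the last step before $v$ that is not $j$-busy, or $-1$ if there is none.
\item Horizon $j$ is \textbf{\textit{exposed}} in step $v$ if $Cj>v$ and, at the start of the step, no queued task has a mark that is at most $j$.
\item An exposed horizon $j$ is \textbf{\textit{full}} if
\begin{equation}\label{E:full}
|Q_v(j)|\ge\kappa(Cj-v-1)+1.
\end{equation}
\end{itemize}
Notice that $u_v(j)$ is non-increasing in $j$. Also, by (\ref{E:monotone}), a mark never exceeds the current due time, so all tasks in $Q_v(j)$ are unmarked when $j$ is exposed.

\begin{definition}\label{D:policy}
{\it In each step $v$, the \textbf{marking policy} acts as follows.
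\begin{itemize}
\item[M1] If some exposed horizon is full, let $J$ be the least one, and mark every task in $Q_v(J)$ that arrived no later than step $u_v(J)$. These tasks form a \textbf{batch} with horizon $J$ and \textbf{cutoff} $u_v(J)$.
\item[M2] Serve a queued task with the least mark, taking earlier tasks first within a flow. If no queued task is marked, the step is \textbf{free}, and may serve the first task of any queue, or none.
\end{itemize}}
\end{definition}

The policy is causal, and is deterministic once we fix rules for ties and free steps. It also respects the order within each flow. If a task joins a batch, every earlier queued task of its flow arrived no later and is due no later, so it joins the same batch with a mark that is no larger.

\subsection{Batches and Busy Periods}

Fix a horizon $j$, and call a task old if it predates the current stretch of $j$-busy steps. Our accounting will pay for old tasks and for the other tasks from different sources. So we need to know that no batch mixes the two, although most batches are formed with other horizons in mind. The next lemma provides this.

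\begin{lemma}\label{L:separation}
{\it If $u_v(j')>u_v(j)$, then every task in $Q_v(j')$ that arrived no later than step $u_v(j)$ was marked before step $v$.}
\end{lemma}

\begin{IEEEproof}
We use induction on $v$. Let $u=u_v(j)$ and $w=u_v(j')$. Since $u<w<v$, step $w$ is $j$-busy but not $j'$-busy. So it serves a task $f$ whose mark lies in $(j',j]$. Let $f$ be marked in step $w_0\le w$, in a batch with horizon $J$. Then $J>j'$. Also, $w_0>u$, because otherwise the presence of $f$ would have made step $u$ $j$-busy. It follows that $u_{w_0}(j)=u$.

Suppose that the batch's cutoff, $u_{w_0}(J)$, is less than $u$. Task $f$ lies in $Q_{w_0}(j)$, arrived no later than this cutoff, and was not marked before step $w_0$. This contradicts the lemma at step $w_0<v$, applied to the pair $(j,J)$. So the cutoff is at least $u$.

Now take any task in $Q_v(j')$ that arrived no later than step $u$. It was queued in step $w_0$, and by (\ref{E:monotone}), its current due time was then at most $j'<J$. So it was marked in the same batch as $f$.
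\end{IEEEproof}

\subsection{Credits}

Fix a $(c,r)$-admissible run and a witness. The policy does not know the witness, which is used only in the analysis. We spread the witness's service evenly over the steps of each slot. For a task that the witness serves in slot $t$, let
\[
x_v:=\min\left\{1,\frac{(v-Ct)^+}{C}\right\},
\]
and for any other task, let $x_v:=0$. We call $y_v:=x_v/(1-\kappa)$ the task's \textbf{\textit{credit}} at the start of step $v$, and write $y_v(S)$ for the total credit of a set $S$. Credits never decrease.

\begin{lemma}\label{L:credit}
{\it For $-1\le u<v$, the tasks that have not arrived by step $u$ have total credit at most $(1-\kappa)(v-u-1)$ at the start of step $v$. Moreover,
\begin{equation}\label{E:cover}
|S|\le(1-\kappa)\,y_v(S)+\kappa^2(Cj-v)
\end{equation}
holds if $S=Q_v(j)$ and $Cj>v$. It also holds if $v=Ct\le Cj$ and $S$ is any set of tasks, arrived or not, with $D_t\le j$.}
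\end{lemma}

\begin{IEEEproof}
A task that has not arrived by step $u$ has $x_{u+1}=0$. In each step, the sum of $x$ over all tasks grows by at most $c/C\le(1-\kappa)^2$. This proves the first claim.

For (\ref{E:cover}), let $t=\lfloor v/C\rfloor$, keep $S$ fixed, and let $z_w$ be the sum of $1-x_w$ over $S$. In both cases, all tasks in $S$ have $D_t\le j$, so the witness's load bound gives $z_{Ct}\le r(j-t)$. In the first case, they also have $D_{t+1}\le j$, and $j\ge t+1$, so $z_{C(t+1)}\le r(j-t-1)$. Since $z_w$ is linear in $w$ between $Ct$ and $C(t+1)$, in both cases,
\[
|S|-(1-\kappa)\,y_v(S)=z_v\le\frac rC(Cj-v)\le\kappa^2(Cj-v).
\]
\end{IEEEproof}

\subsection{The Invariant}

Fix a step $v$ and a horizon $j$ with $Cj\ge v$, and let $u=u_v(j)$. Call a task \textbf{\textit{old}} if it arrived no later than step $u$, and \textbf{\textit{new}} otherwise. At the start of step $v$, let
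\begin{itemize}
\item $O_v(j)$ be the number of tasks in $Q_u(j)$ that are still queued;
\item $M_v(j)$ be the number of new tasks that are marked and still queued; and
\item $Y_v(j)$ be the total credit of the new tasks that have not been marked.
\end{itemize}

\begin{lemma}\label{L:invariant}
{\it For every step $v$ and every $j$ with $Cj\ge v$,
\begin{equation}\label{E:invariant}
O_v(j)+M_v(j)+Y_v(j)<\kappa(Cj-v)+1.
\end{equation}
If \textup{M1} forms a batch $B$ in step $v$, then
\begin{equation}\label{E:paid}
y_v(B)>|B|.
\end{equation}
In particular, $B$ is non-empty.}
\end{lemma}

The two claims support each other. Earlier batches have absorbed credit, which limits the credit left on unmarked new tasks. A full horizon holds more credit than these tasks can account for, so the rest must lie on the old tasks, which are the ones that M1 marks.

\begin{IEEEproof}[Proof of Lemma~\ref{L:invariant}]
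We use induction on $v$, assuming (\ref{E:paid}) for all earlier steps. Fix $j$, and let $u=u_v(j)$.

First, we have
\begin{equation}\label{E:start}
|Q_u(j)|<\kappa(Cj-u-1)+1.
\end{equation}
This is clear if $u=-1$. Otherwise, as step $u$ is not $j$-busy and $Cj\ge v>u$, horizon $j$ was exposed in step $u$. Had it been full, M1 would have formed a batch with horizon at most $j$. That batch would be non-empty by induction, making step $u$ $j$-busy. So $j$ was not full, which is (\ref{E:start}).

Second, no batch formed before step $v$ contains both old and new tasks. A batch whose cutoff is at most $u$ contains only old tasks. Consider a batch formed in step $w<v$, with horizon $J$ and cutoff $u_w(J)>u$. Then $w>u$, so $u_w(j)=u$. By Lemma~\ref{L:separation}, all old tasks in $Q_w(J)$ were marked before step $w$. As $J$ is exposed in that step, there are no such tasks, and the batch contains only new tasks.

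Let $I$ be the number of new tasks marked before step $v$. We have shown that they form a disjoint union of batches. So, by (\ref{E:paid}), their total credit is at least $I$, and by Lemma~\ref{L:credit},
\begin{equation}\label{E:Y}
Y_v(j)\le(1-\kappa)(v-u-1)-I.
\end{equation}

Third, each of the $v-u-1$ steps strictly between $u$ and $v$ serves a task whose mark is at most $j$. Since step $u$ is not $j$-busy, that task was marked after step $u$. If it is old, then by (\ref{E:monotone}) it lies in $Q_u(j)$. If it is new, it is counted by $I$. Hence
\begin{equation}\label{E:OM}
O_v(j)+M_v(j)\le|Q_u(j)|+I-(v-u-1).
\end{equation}
Adding (\ref{E:Y}) and (\ref{E:OM}), and using (\ref{E:start}), we obtain
\[
O_v(j)+M_v(j)+Y_v(j)\le|Q_u(j)|-\kappa(v-u-1)<\kappa(Cj-v)+1,
\]
which is (\ref{E:invariant}).

Finally, suppose that M1 forms a batch $B$ with horizon $J$ in step $v$, and take $j=J$. By (\ref{E:cover}) and (\ref{E:full}),
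\[
y_v(Q_v(J))\ge\frac{\kappa(CJ-v-1)+1-\kappa^2(CJ-v)}{1-\kappa}=\kappa(CJ-v)+1.
\]
The batch consists of the old tasks in $Q_v(J)$. These lie in $Q_u(J)$, so $|B|\le O_v(J)$. The other tasks in $Q_v(J)$ are new and unmarked, so their credit is at most $Y_v(J)$. Using (\ref{E:invariant}),
\[
y_v(B)\ge\kappa(CJ-v)+1-Y_v(J)>O_v(J)\ge|B|.
\]
\end{IEEEproof}

\begin{theorem}\label{T:upper}
{\it If $r\le c$ and (\ref{E:main}) holds, the marking policy of capacity $C$ admits every $(c,r)$-admissible run, however its free steps are used.}
\end{theorem}

\begin{IEEEproof}
Fix $t\le j$, and let $v=Ct$ and $u=u_v(j)$. Consider the tasks counted by the policy's load, $L_t(j)$. Step $u$ precedes slot $t$, so by (\ref{E:monotone}), the old ones lie in $Q_u(j)$ and number at most $O_v(j)$. The marked new ones number at most $M_v(j)$. The remaining ones, including those that have not arrived, are new and unmarked. By (\ref{E:cover}), they number at most $Y_v(j)+\kappa^2(Cj-v)$. So, by (\ref{E:invariant}) and $\kappa\le1/2$,
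\[
L_t(j)<(\kappa+\kappa^2)\,C(j-t)+1\le C(j-t)+1.
\]
As the load is an integer, $L_t(j)\le C(j-t)$.
\end{IEEEproof}

\subsubsection*{\textup{[}Free Steps\textup{]}}
Summing (\ref{E:paid}) over batches shows that, by the end of any slot, the policy has marked at most $1/(1-\kappa)=1+\sqrt{r/c}$ times as many tasks as the witness has served. When $r=c$ and $C=4c$, at least half of all steps so far have therefore been free. They can be used to pursue priority or fairness objectives, or to serve best-effort traffic, without affecting Theorem~\ref{T:upper}.

\section{The Lower Bound}\label{S:lower}

In this section, we show that (\ref{E:main}) is necessary, even if all tasks are issued with the same due time. The threshold can be anticipated as follows. Suppose that $\tau$ slots remain and the policy holds $\nu\tau$ tasks. Cancel each task that the policy serves, and issue about $C-\nu$ tasks per slot, so that $\nu$ does not fall. To keep its own load at $r\tau$, the witness must serve a fraction $1-r/\nu$ of the tasks issued. Its service rate is then
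\begin{equation}\label{E:amgm}
(C-\nu)\left(1-\frac r\nu\right)=C+r-\nu-\frac{Cr}{\nu}\le(\sqrt C-\sqrt r)^2.
\end{equation}
If the right side is less than $c$, there is capacity left to push $\nu$ upward until it passes $C$. The next proof makes this precise.

\begin{theorem}\label{T:lower}
{\it Let $r\le c$ and $\sqrt C<\sqrt c+\sqrt r$. For every deterministic causal policy of capacity $C$, there is a $(c,r)$-admissible run, with finitely many flows and only single-task services, that the policy does not admit.}
\end{theorem}

\begin{IEEEproof}
If $C<r$, issue $r$ tasks due at $1$ in slot $0$. So assume that $C\ge r$, in which case $(\sqrt C-\sqrt r)^2<c$. Choose positive rationals $r'<r$, $\eta$, and $\epsilon<1$, in this order, such that
\begin{equation}\label{E:parameters}
(\sqrt C-\sqrt{r'})^2+2\eta\le c\qquad\text{and}\qquad r'+\epsilon(C+\eta)<r(1-\epsilon).
\end{equation}
Let $\nu_i=r'+i\eta\epsilon$ and $\xi_i=1-r'/\nu_i$, and let $k$ be the least index with $\nu_k>C$. For a horizon $j$, let
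\[
\tau_i=(1-\epsilon)^ij,\qquad t_i=j-\tau_i,\qquad\Delta_i=t_{i+1}-t_i=\epsilon\tau_i,\qquad n_i=\nu_i\tau_i,
\]
and, for $i<k$, let
\begin{equation}\label{E:a}
a_i=n_{i+1}-n_i+C\Delta_i=\bigl(C-\nu_i+(1-\epsilon)\eta\bigr)\Delta_i>0.
\end{equation}
Since $k$ does not depend on $j$, we can take $j$ arbitrarily large with all of $\tau_i$, $n_i$, and $a_i$ integral.

We first construct the run. All tasks are issued with due time $j$. In slot $0$, issue a set $S_0$ of $n_0$ tasks. For $i=0,\ldots,k-1$, issue a set $A_i$ of $a_i$ tasks in slot $t_i$. At the start of slot $t_{i+1}-1$, choose a set $S_{i+1}\subseteq S_i\cup A_i$ of $n_{i+1}$ tasks that the policy has not served. In that slot, cancel all other tasks in $S_i\cup A_i$, served or not. The choice is possible by (\ref{E:a}), because the policy has served at most $C\Delta_i$ tasks since $S_i$ was chosen. As the policy is deterministic and causal, this defines a run. At the start of slot $t_k$, the policy's load is at least $n_k-C=\nu_k\tau_k-C$. For large $j$, this exceeds $C\tau_k$, so the policy does not admit the run.

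We next construct a witness that may serve fractions of tasks. During $[t_i,t_{i+1})$, it serves only the tasks in $S_{i+1}$, and raises the served fraction of each to $\xi_{i+1}$. Those in $S_i$ start from $\xi_i$, where $\xi_0=0$, and at most $a_i$ others start from $0$. So the service required is at most $n_{i+1}(\xi_{i+1}-\xi_i)+a_i\xi_i$. For the first term,
\[
n_{i+1}(\xi_{i+1}-\xi_i)=\tau_{i+1}\frac{r'\eta\epsilon}{\nu_i}\le\eta\Delta_i.
\]
For the second, using (\ref{E:a}), and (\ref{E:amgm}) with $r'$ in place of $r$,
\[
a_i\xi_i\le\bigl((\sqrt C-\sqrt{r'})^2+\eta\bigr)\Delta_i.
\]
By (\ref{E:parameters}), the total is at most $c\Delta_i$. At the start of any slot $t\in[t_i,t_{i+1})$, only tasks in $S_i\cup A_i$ have finite due times. So the witness's load is at most
\[
n_i(1-\xi_i)+a_i\le\bigl(r'+\epsilon(C+\eta)\bigr)\tau_i<r\tau_{i+1}\le r(j-t).
\]
At the start of slot $t_k$, it is $r'\tau_k<r\tau_k$. The margins in these strict inequalities are proportional to $j$.

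It remains to serve whole tasks. Group the tasks by which of $S_0,A_0,\ldots,A_{k-1}$ they were issued in, and by the slot in which they are cancelled, if any. There are at most $(k+1)^2$ groups, and the fractional witness treats the tasks of a group alike. In each of the $k$ intervals, round each group's service down, and serve that many of its unserved tasks. This respects the capacity and raises each load by at most $k(k+1)^2$, which the margins absorb when $j$ is large. The system is therefore $r$-schedulable through slot $t_k$. No further requests are made, so the schedulability theorem keeps it so with capacity $r\le c$.
\end{IEEEproof}

Theorems~\ref{T:upper} and \ref{T:lower} together prove Theorem~\ref{T:main}.

\section{Concluding Remarks}\label{S:remarks}

For a fixed set of flows, the schedulability theorem of \cite{XA21} shows that a causal scheduler needs no more capacity than the spectra demand. We have shown that this changes once flows join over time. Past choices among feasible schedules then matter, the max-slack choice can be arbitrarily costly, and the best deterministic causal choice costs exactly a factor of $4$.

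The proof of Theorem~\ref{T:upper} uses the services only through two facts about due times: they are ordered within each flow, and they never decrease. So it still applies if flows may withdraw, or replace their services by weaker ones, at times specified by the run. With withdrawals allowed, the difficulty is no longer confined to services that are not deadline-rigid. A withdrawal announced with a slot's arrivals acts as a cancellation, so both lower bounds then hold for flows that each request a fixed deadline for one task. Upgrades are different. They can violate (\ref{E:monotone}), and our upper bounds do not cover them.

Three questions remain. First, Theorem~\ref{T:lower} concerns deterministic policies, and we do not know how much capacity is needed by a randomized policy that may fail with small probability. Second, the marking policy remembers marks and busy periods, which are not part of the state in \cite{XA21}. We do not know what can be achieved from that state alone. Third, Theorem~\ref{T:slack} gives the exact requirement of the max-slack policy for each number of request slots, but we have determined that of the best policy only when this number is unrestricted.

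\end{document}
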